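# Asymptotically exact comparisons of complexity in dictionary-based and linear computational models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case error of every linear approximator of a dictionary is bounded from below by singular numbers of an integral operator induced by its units. We show that this method becomes asymptotically exact when the whole tail of the singular numbers is used and the measure on the parameters is optimized. For a dictionary of $N$ units, a subspace with $m$ extra dimensions attains the squared lower bound within the factor $1+2e\ln N/(m+1)$. The excess over one has the optimal order. For Hölder-parameterized dictionaries with widths of power order, the ratio of the Kolmogorov width to the lower bound tends to one. As an application, we find the exact asymptotic constant for the widths of Heaviside and $\mathrm{ReLU}^k$ perceptrons, for every input density with bounded support. The constant is expressed by a Radon transform.

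**Keywords:** Kolmogorov width; Variable-basis approximation; Singular numbers; Worst-case errors; Perceptron networks

## 1. Introduction

A linear model combines $n$ functions fixed in advance. A one-hidden-layer network selects its $n$ units from a dictionary $G$ separately for each target. To measure what this freedom gains, one needs to know the error of the best linear model, the Kolmogorov width $d_n(G)$. Comparisons of this kind go back to Barron (1993).

Gnecco, Kůrková, and Sanguineti (2010, Theorem 6) considered dictionaries $G_\phi=\{\phi(\cdot,y)\mid y\in Y\}$ with a finite measure $\mu_Y$ on the parameters. They proved that

$$d_n(G_\phi)\ge \frac{s_{n+1}(T_\phi)}{\sqrt{\mu_Y(Y)}},\tag{1}$$

where $s_j(T_\phi)$ are the singular numbers of the integral operator with kernel $\phi$. By a theorem of Ismagilov (1968), $s_{n+1}$ can be replaced by $(\sum_{j>n}s_j^2)^{1/2}$. We write $\rho_n(G)$ for the supremum of the resulting bounds over all measures.

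Ismagilov's bound is attained in some symmetric cases, where all units are equally far from the leading eigenspace. Wu and Long (2022) obtained two-sided spectral estimates for networks on spheres. Takhanov (2026) related the decay of widths to the slowest decay of eigenvalues over all measures. For $\mathrm{ReLU}^k$ perceptrons in $d$ variables, Siegel and Xu (2024) proved that $d_n\asymp n^{-(2k+1)/(2d)}$, which determines the width up to constant factors.

For a set of $N$ points, $\rho_n^2$ is the dual value of a semidefinite relaxation of $d_n^2$. Varadarajan, Venkatesh, Ye, and Zhang (2007) proved that $d_n=O(\sqrt{\ln N})\rho_n$; see also Deshpande, Tulsiani, and Vishnoi (2011). The loss can be removed by adding $O(\sqrt N)$ dimensions (Tantipongpipat, Samadi, Singh, Morgenstern, & Vempala, 2019). For a fine discretization of an infinite dictionary, the first estimate loses an unbounded factor, and the second may add far more than $n$ dimensions.

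Our main theorem shows that logarithmically many extra dimensions bring the factor close to one. For $N$ units it gives

$$d_{n+m}(G)\le N^{1/(m+2)}\rho_n(G).$$

We prove that this trade-off is optimal in order. For infinite dictionaries with polynomial covering numbers and regularly decaying widths, it turns the inequality (1) into the asymptotic equality

$$d_n(G)=\Big(1+O\big(\sqrt{\ln n/n}\big)\Big)\rho_n(G),$$

with the same $n$ on both sides and without any symmetry assumption. We then compute the limit of $n^{(2k+1)/(2d)}d_n$ for perceptrons.

Section 2 fixes the notation, and Section 3 recalls an upper bound for variable-basis approximation. Section 4 contains the main theorem, which Section 5 applies to perceptrons. The two kinds of models are compared in Section 6. Examples and a discussion follow in Sections 7 and 8.

## 2. Linear and variable-basis approximation

Throughout, a *dictionary* $G$ is a nonempty bounded subset of a real separable Hilbert space $\mathcal H$. The closed convex hull $B_G$ of $G\cup-G$ is the unit ball in *$G$-variation*. We write $\operatorname{span}_nG$ for the set of linear combinations of at most $n$ elements of $G$, and $\|f-A\|$ for the distance from $f$ to a set $A$. The two worst-case errors are

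$$\delta_n(G):=\sup_{f\in B_G}\|f-\operatorname{span}_nG\|,\qquad d_n(G):=\inf_{\dim V\le n}\ \sup_{g\in G}\|g-V\|=d_n(B_G).$$

Their difference $\Delta_n(G):=d_n(G)-\delta_n(G)$ is the advantage of the dictionary over the best linear approximator. By $\varepsilon_N(G)$ we denote the infimum of the radii for which $N$ balls centered in $G$ cover $G$.

For a Borel probability measure $\mu$ on $G$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the trace-class operator $C_\mu f:=\int\langle f,g\rangle g\,d\mu(g)$. Define

$$\tau_n(\mu):=\sum_{j>n}\lambda_j,\qquad \rho_n(G)^2:=\sup_\mu\tau_n(\mu).$$

If $\mu$ is the image of $\mu_Y/\mu_Y(Y)$ under $y\mapsto\phi(\cdot,y)$, then $C_\mu=T_\phi T_\phi^*/\mu_Y(Y)$. So $\rho_n(G_\phi)$ is at least the right-hand side of (1).

The following facts are classical. Part (ii) is Ismagilov's bound.

**Proposition 1.** *For every dictionary $G$:*

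*(i) if $0\le X\le I$ is an operator on $\mathcal H$ or its complexification and $\operatorname{tr}X\le n$, then $\rho_n(G)^2\le\sup_{g\in G}\langle(I-X)g,g\rangle$;*

*(ii) $\rho_n(G)\le d_n(G)$;*

*(iii) the sequence $\rho_n(G)^2$ is non-increasing and convex.*

**Proof.** In an eigenbasis of $C_\mu$, the diagonal entries of $X$ lie in $[0,1]$ and sum to at most $n$. Hence $\tau_n(\mu)\le\operatorname{tr}C_\mu(I-X)=\int\langle(I-X)g,g\rangle d\mu$, which gives (i). Orthogonal projections $X$ give (ii). Each sequence $\tau_n(\mu)$ is non-increasing and convex, and suprema preserve both properties. □

## 3. Upper bounds for variable-basis approximation

The quantities $\rho_n$ also control the variable-basis error. The next estimate combines a volume-sampling identity of Belhadji, Bardenet, and Chainais (2020) with an inequality of Guruswami and Sinop (2012). We claim no novelty for it and use it only in Section 6.

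**Proposition 2.** *For every dictionary $G$, every $n\ge1$, and $0\le l\le n$,*

$$\delta_n(G)\le\frac{\rho_l(G)}{\sqrt{n-l+1}}.$$

**Proof.** It suffices to approximate a finite convex combination $f=\sum\mu_ig_i$ with $g_i\in G\cup-G$ and $\mu_i>0$. The operator $C=\sum\mu_i\,g_i\otimes g_i$ does not depend on the signs of the $g_i$. Let $\lambda_j$ be its positive eigenvalues, $\psi_j$ corresponding orthonormal eigenvectors, and $E_n(C)$ the $n$-th elementary symmetric function of the eigenvalues. If $\operatorname{rank}C\le n$, then $f\in\operatorname{span}_nG$, so assume that the rank is larger.

For $|S|=n$, put $D_S=\det(\langle g_i,g_j\rangle)_{i,j\in S}\prod_{i\in S}\mu_i$. The Cauchy–Binet formula gives $\sum_SD_S=E_n(C)$. Applied to both decompositions of $C$, it also gives

$$\begin{aligned}\sum_SD_S\|f-\operatorname{span}\{g_i\}_{i\in S}\|^2&=E_{n+1}(C+f\otimes f)-E_{n+1}(C)\\&=\sum_j\langle f,\psi_j\rangle^2\sum_{|S|=n,\ j\notin S}\ \prod_{i\in S}\lambda_i\le E_{n+1}(C)\sum_j\frac{\langle f,\psi_j\rangle^2}{\lambda_j}.\end{aligned}$$

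The last sum is at most one by Bessel's inequality, since the functions $i\mapsto\lambda_j^{-1/2}\langle g_i,\psi_j\rangle$ are orthonormal in $L^2(\mu)$. Thus $\|f-\operatorname{span}_nG\|^2\le E_{n+1}(C)/E_n(C)$. Every set of $n+1$ indices contains at least $n+1-l$ indices exceeding $l$, so $(n+1-l)E_{n+1}(C)\le E_n(C)\sum_{j>l}\lambda_j$. □

## 4. Two-sided bounds on Kolmogorov width

We now prove a converse to Proposition 1(ii). We choose a subspace minimizing the sum of the $p$-th powers of the distances, and use these distances to define the measure. The second-order condition for a minimum then forces a large spectral tail. Second-order conditions were used in a similar spirit for other semidefinite relaxations by Mei, Misiakiewicz, Montanari, and Oliveira (2017).

**Theorem 1.** *Let $G$ be a dictionary, let $n,m\ge0$ and $N\ge1$ be integers, and let $p\ge m+2$ be real. Then*

$$d_{n+m}(G)\le N^{1/p}\sqrt{\frac{p-1}{m+1}}\ \rho_n(G)+\varepsilon_N(G).\tag{2}$$

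*In particular,*

$$d_{n+m}(G)\le N^{1/(m+2)}\rho_n(G)+\varepsilon_N(G).\tag{3}$$

**Proof.** If $G'\subseteq G$ is an $\varepsilon$-net, then $d_{n+m}(G)\le d_{n+m}(G')+\varepsilon$ and $\rho_n(G')\le\rho_n(G)$. So it suffices to treat $G=\{g_1,\dots,g_N\}$. Let $E=\operatorname{span}G$. The cases $n+m=0$ and $\dim E\le n+m$ are trivial, and we exclude them. By continuity, we may also assume $p>2$.

Let $V$ minimize

$$\Phi(V):=\sum_{i=1}^N\|g_i-V\|^p$$

over the compact set of $(n+m)$-dimensional subspaces of $E$. Put

$$h_i=\|g_i-V\|,\qquad Z=\sum_ih_i^{p-2}>0,\qquad \mu_i=h_i^{p-2}/Z,\qquad C=C_\mu.$$

Take unit vectors $u\in V$ and $v\in E\ominus V$, and write $a_i=\langle g_i,u\rangle$, $b_i=\langle g_i,v\rangle$. Let $V_\epsilon$ be spanned by $V\ominus\mathbb Ru$ and $u\cos\epsilon+v\sin\epsilon$. Then

$$\|g_i-V_\epsilon\|^2=h_i^2+a_i^2-(a_i\cos\epsilon+b_i\sin\epsilon)^2=h_i^2-2\epsilon a_ib_i+\epsilon^2(a_i^2-b_i^2)+O(\epsilon^3).$$

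Indices with $h_i=0$ contribute $O(|\epsilon|^p)=o(\epsilon^2)$ to $\Phi(V_\epsilon)$. Summing over the other indices, we get

$$\frac{2\big(\Phi(V_\epsilon)-\Phi(V)\big)}{pZ}=\sum_i\mu_i\Big[-2\epsilon a_ib_i+\epsilon^2\Big(a_i^2-b_i^2+(p-2)\frac{a_i^2b_i^2}{h_i^2}\Big)\Big]+o(\epsilon^2).$$

Since $V$ is a minimizer, $\langle Cu,v\rangle=0$ and

$$\langle Cv,v\rangle-\langle Cu,u\rangle\le(p-2)\sum_i\mu_i\frac{\langle g_i,u\rangle^2\langle g_i,v\rangle^2}{h_i^2}.\tag{4}$$

The first condition shows that $V$ and $E\ominus V$ are invariant under $C$. Let $t\ge0$ be the smallest eigenvalue of $C$ on $V$, with unit eigenvector $u$. Let $\{v_j\}$ be an orthonormal eigenbasis of $E\ominus V$, with eigenvalues $\beta_j$. We sum (4) over those $v=v_j$ for which $\beta_j>t$. Since $\sum_j\langle g_i,v_j\rangle^2=h_i^2$, this gives

$$\sum_j(\beta_j-t)_+\le(p-2)t.\tag{5}$$

All $n+m$ eigenvalues of $C$ on $V$ are at least $t$. Therefore

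$$\tau_n(\mu)\ge\sum_{j\ge1}\min(\lambda_j,t)-nt=mt+\sum_j\min(\beta_j,t).\tag{6}$$

If all $\beta_j\le t$, then (6) gives $\sum_j\beta_j\le\tau_n(\mu)$. Otherwise (6) gives $(m+1)t\le\tau_n(\mu)$, while (5) and (6) together give $\sum_j\beta_j\le\tau_n(\mu)+(p-2-m)t$. In both cases,

$$\sum_j\beta_j\le\frac{p-1}{m+1}\,\tau_n(\mu).\tag{7}$$

Finally, $\sum_j\beta_j=\sum_i\mu_ih_i^2=\Phi(V)/Z$, and Hölder's inequality gives $Z\le N^{2/p}\Phi(V)^{1-2/p}$. Hence

$$d_{n+m}(G)^2\le\max_ih_i^2\le\Phi(V)^{2/p}\le N^{2/p}\sum_j\beta_j,$$

and (2) follows from (7). □

A suitable choice of $p$ gives a single estimate for all $m$.

**Corollary 1.** *If $\operatorname{card}G\le N$, then for all $n,m\ge0$,*

$$d_{n+m}(G)^2\le\Big(1+\frac{2e\ln N}{m+1}\Big)\rho_n(G)^2.$$

**Proof.** If $m+2\ge2\ln N$, use (3) and the inequality $e^x\le1+ex$ on $[0,1]$. Otherwise use (2) with $p=2\ln N$. □

The case $m=0$ recovers the estimate of Varadarajan et al. (2007). The next theorem shows that the dependence on $m$ and $N$ is optimal up to a constant, for $m$ up to a power of $N$.

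**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $1\le m+1\le N^{1/20}$, then there exist $n$ and a dictionary $G$ with at most $N$ elements such that*

$$d_{n+m}(G)^2\ge\Big(1+\frac{c\ln N}{m+1}\Big)\rho_n(G)^2>0.$$

**Proof.** We use the standard estimate

$$\mathbb P(\chi_r^2\ge r+x)\ge\exp\big(-C_0(1+\min(x,x^2/r))\big),\qquad x>0,\ r\ge1.\tag{8}$$

To verify it, let $P$ and $Q$ be the centered Gaussian laws on $\mathbb R^r$ with covariances $I$ and $(1+x/r)I$, and let $A=\{z:|z|^2\ge r+x\}$. Then $Q(A)=\mathbb P(\chi_r^2\ge r)$ is bounded away from zero, and the relative entropy satisfies $\mathrm{KL}(Q\|P)\le\min(x,x^2/r)$. So (8) follows from $Q(A)\ln(1/P(A))\le\mathrm{KL}(Q\|P)+\ln2$.

Put

$$M=m+1,\quad L=\frac{\ln N}{100C_0},\quad r=\lceil M^2/L\rceil,\quad x=3M+L,\quad D=\lceil\sqrt N\rceil,\quad n=D-r-m.$$

For large $N$ we have $r\le N^{1/10}$ and $n\ge1$. Since $\min(x,x^2/r)\le16L$, the probability in (8) is at least $N^{-1/4}$.

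Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^D$. The $D\times r$ matrices with orthonormal columns have a $1/N$-net in the operator norm with at most $(3N)^{Dr}$ elements. For each $U$ in this net, the probability that $|U^Tg_i|^2<r+x$ for all $i$ is at most $\exp(-N^{3/4})$. Also, $\max_i|g_i|^2\le(1+N^{-1/5})D$ except with probability at most $N\exp(-N^{1/10}/8)$.

Since $Dr\ln(3N)=o(N^{3/4})$, some realization $G$ avoids all these exceptional events. Passing from the net to an arbitrary $U$ changes $|U^Tg_i|^2$ by at most $4D/N\le1$. Thus

$$d_{n+m}(G)^2\ge r+x-1\ge r+2M+L,\qquad \rho_n(G)^2\le\frac{D-n}{D}\max_i|g_i|^2\le r+M.$$

Here $\rho_n(G)>0$, because $\dim\operatorname{span}G>n$. The ratio of the two quantities is at least

$$1+\frac{M+L}{M^2/L+2M}\ge1+\frac{L}{2M}.\qquad\square$$

For many infinite dictionaries, the extra dimensions can be removed. Call a positive non-increasing sequence $\{a_n\}$ *doubling* if $\sup_{n\ge1}a_n/a_{2n}<\infty$. This includes every such sequence of order $n^{-\gamma}(\ln n)^\beta$. The covering hypothesis below holds whenever the units depend in a Hölder way on a parameter from a bounded subset of a Euclidean space.

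**Theorem 3.** *Let $\varepsilon_N(G)=O(N^{-\alpha})$ for some $\alpha>0$, and let at least one of the sequences $\{d_n(G)\}$, $\{\rho_n(G)\}$ be doubling. Then both are doubling, and*

$$\rho_n(G)\le d_n(G)\le\Big(1+O\Big(\sqrt{\frac{\ln n}{n}}\Big)\Big)\rho_n(G).$$

**Proof.** A doubling sequence is bounded from below by $cn^{-\gamma}$ for some $c,\gamma>0$.

Suppose that $\{d_n\}$ is doubling. For a sufficiently large integer $\beta$ and $N=n^\beta$, we eventually have $\varepsilon_N\le d_{4n}/2$. Then (3), with $2n$ in place of both $n$ and $m$, gives $d_{4n}\le3\rho_{2n}$ for large $n$. So $\rho_n\le d_n=O(\rho_{2n})$, and $\{\rho_n\}$ is doubling.

Now suppose that $\{\rho_n\}$ is doubling. Choose $N=n^\beta$ so that eventually $\varepsilon_N\le\rho_n/n$, and put $m=\lceil\sqrt{n\ln n}\rceil$. By convexity, for large $n$,

$$\rho_{n-m}^2\le\rho_n^2+\frac{m}{\lfloor n/2\rfloor}\rho_{\lceil n/2\rceil}^2=\big(1+O(m/n)\big)\rho_n^2.$$

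By (3), $d_n\le n^{\beta/(m+2)}\rho_{n-m}+\rho_n/n$. This gives the upper bound, and the lower bound is Proposition 1(ii). In particular, $\{d_n\}$ is doubling. □

## 5. Kolmogorov width of perceptron dictionaries

Fix integers $d\ge2$ and $k\ge0$, and let $B_R$ be the open ball of radius $R$ about the origin in $\mathbb R^d$. Consider the dictionary

$$P_k:=\{g_{\omega,b}(x)=(\omega\cdot x-b)_+^k\mid\omega\in S^{d-1},\ |b|\le R\},$$

where $t_+^0$ is the Heaviside function. By a *density* we mean an integrable function $w\ge0$ vanishing outside $B_R$. Errors are measured in $L^2_w:=L^2(w\,dx)$. Put

$$\kappa=2k+1,\qquad\theta=\frac d{d+\kappa},\qquad q=1+\frac d\kappa,\qquad c_k=\frac{(k!)^2}{\pi\kappa},$$

and define

$$A_w(\omega,b):=\int_{\omega\cdot x=b}w^\theta,\qquad J(w):=\int_{S^{d-1}}\int_{\mathbb R}A_w(\omega,b)^q\,db\,d\omega,\qquad L(w):=c_k\Big(\frac{J(w)}{d(2\pi)^d}\Big)^{\kappa/d}.$$

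The surface measures on the hyperplanes and on the sphere are not normalized. Thus $A_w$ is the Radon transform of $w^\theta$.

**Theorem 4.** *For every density $w$ with $\|w\|_1>0$, we have $0<J(w)<\infty$ and*

$$\lim_{n\to\infty}n^{(2k+1)/d}\,d_n(P_k;L^2_w)^2=L(w).$$

The proof uses three published results.

**(a)** Let $C$ be a classical pseudodifferential operator of order $-\gamma<0$ on $\mathbb R^d$, with compactly supported kernel and principal symbol $S$, not necessarily elliptic. Then

$$\lim_{j\to\infty}j^{\gamma/d}s_j(C)=\Big(\frac1{d(2\pi)^d}\int_{\mathbb R^d}\int_{S^{d-1}}|S(x,\omega)|^{d/\gamma}d\omega\,dx\Big)^{\gamma/d}$$

(Birman & Solomyak, 1977; see also Ponge, 2023).

**(b)** For every nonnegative $w\in L^1(\mathbb R^d)$ and integer $\ell\ge1$, there is a nonzero polynomial $Q$ of degree at most $\ell$ such that each connected component of $\{Q\ne0\}$ has $w$-mass at most $C_d\ell^{-d}\|w\|_1$. This is the polynomial partitioning theorem of Guth and Katz, in the form given by Guth (2016).

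**(c)** For a polynomial $Q$ of degree at most $\ell$ on $\mathbb R^d$, the set $\{Q\neq0\}$ has at most $C_d\ell^d$ connected components (Warren, 1968).

We first compute the asymptotics of $\rho_n$ for $w=\chi^2$, where $\chi\in C_c^\infty(B_R)$ is real and nonzero. We call such densities *smooth*. Multiplication by $\chi$ embeds $L^2_w$ isometrically in $L^2(\mathbb R^d)$, and we work there. We write $\hat\xi=\xi/|\xi|$ and $\mathcal Ff(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

**Lemma 1.** *For a smooth density, $\liminf n^{\kappa/d}\rho_n(P_k)^2\ge L(w)$.*

**Proof.** Let $\nu$ be a smooth probability density on $S^{d-1}\times\mathbb R$, supported in $|b|\le R$, with $\nu(-\omega,-b)=\nu(\omega,b)$. Let $\mu$ be the induced measure on the dictionary. The operator $C_\mu$ has the kernel $\chi(x)K(x,x')\chi(x')$, where

$$K(x,x')=\int_{S^{d-1}}K_\omega(\omega\cdot x,\omega\cdot x')\,d\omega,\qquad K_\omega(t,t')=\int_{-\infty}^{\min(t,t')}(t-b)^k(t'-b)^k\nu(\omega,b)\,db.$$

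Write the last integral as $\frac12\int_{-\infty}^t+\frac12\int_{-\infty}^{t'}-\frac12\int_{\min(t,t')}^{\max(t,t')}$. The first two terms are smooth. The third equals $\frac12(-1)^{k+1}|t-t'|^\kappa a_\omega(t,t')$, where

$$a_\omega(t,t')=\int_0^1u^k(1-u)^k\,\nu\big(\omega,t'+u(t-t')\big)\,du$$

is smooth in all variables and $a_\omega(t,t)=(k!)^2\nu(\omega,t)/\kappa!$.

Let $\zeta$ be smooth and even, equal to zero near $0$ and to one outside $[-1,1]$. The functions

$$\tfrac12(-1)^{k+1}|t|^\kappa\quad\text{and}\quad\frac{\kappa!}{2\pi}\int_{\mathbb R}e^{i\sigma t}\zeta(\sigma)|\sigma|^{-\kappa-1}d\sigma$$

differ by a smooth function, as one sees by differentiating $\kappa+1$ times. Substituting $\xi=\sigma\omega$ and using the symmetry of $\nu$, we find that, up to a smooth kernel,

$$K(x,x')=\frac{\kappa!}\pi\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}\zeta(|\xi|)\,|\xi|^{-d-\kappa}\,a_{\hat\xi}(\hat\xi\cdot x,\hat\xi\cdot x')\,d\xi.$$

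So $C_\mu$ is a classical pseudodifferential operator of order $-d-\kappa$ with principal symbol

$$S(x,\xi)=(2\pi)^d\kappa c_k\,w(x)\,\nu(\hat\xi,\hat\xi\cdot x)\,|\xi|^{-d-\kappa}.$$

By (a) and $\sum_{j>n}j^{-1-\kappa/d}\sim(d/\kappa)n^{-\kappa/d}$,

$$\lim_{n\to\infty}n^{\kappa/d}\tau_n(\mu)=c_k\big(d(2\pi)^d\big)^{-\kappa/d}\Big(\iint\nu^\theta A_w\,db\,d\omega\Big)^{1/\theta}.$$

The probability density $A_w^q/J(w)$ is continuous, symmetric, and compactly supported in $|b|<R$. Hence it is a uniform limit of admissible densities $\nu$. Since $q\theta+1=q$, the last factor then tends to $J(w)^{(1-\theta)/\theta}=J(w)^{\kappa/d}$. □

For the opposite estimate we apply Proposition 1(i) to a phase-space localization operator of the type studied by Daubechies (1988). This operator is not a projection, so it bounds $\rho_n$. Theorem 3 will transfer the bound to $d_n$.

**Lemma 2.** *For a smooth density, $\limsup n^{\kappa/d}\rho_n(P_k)^2\le L(w)$.*

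**Proof.** Fix $\eta>0$. For $|z|\le R+1$, put

$$r(z,\omega)=\big(A_w(\omega,\omega\cdot z)+\eta\big)^{1/\kappa}\big(w(z)+\eta\big)^{1/(d+\kappa)}.$$

This function is continuous, positive, and even in $\omega$. For all $\omega$ and $b$,

$$\int_{\omega\cdot x=b}w(x)\,r(x,\omega)^{-\kappa}\le\frac{A_w(\omega,b)}{A_w(\omega,b)+\eta}\le1.\tag{9}$$

Moreover, $J_\eta:=\int_{S^{d-1}}\int_{|z|\le R+1}r^d\,dz\,d\omega$ tends to $J(w)$ as $\eta\to0$.

Choose a real $\psi\in C_c^\infty(B_1)$ with $\|\psi\|_2=1$, and write $\psi_z=\psi(\cdot-z)$. We take its support so small that $r(z,\omega)^{-\kappa}\le(1+\eta)r(x,\omega)^{-\kappa}$ whenever $x\in B_R$ and $\psi_z(x)\ne0$. For $\Lambda>0$, define $X$ by

$$\langle Xf,f\rangle=(2\pi)^{-d}\int_{|z|\le R+1}\int_{|\xi|\le\Lambda r(z,\hat\xi)}|\mathcal F(\psi_zf)(\xi)|^2\,d\xi\,dz.$$

Plancherel's theorem gives $0\le X\le I$. Since $X$ is an integral of rank-one projections, $\operatorname{tr}X=\Lambda^dJ_\eta/(d(2\pi)^d)$. We choose $\Lambda$ so that this trace equals $n$. For $f$ supported in $B_R$, the form $\langle(I-X)f,f\rangle$ is the same integral taken over $|\xi|>\Lambda r(z,\hat\xi)$.

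Let $u=\psi_z\chi$. We claim that, uniformly in $z,\omega,b$ as $\Lambda\to\infty$,

$$(2\pi)^{-d}\int_{|\xi|>\Lambda r(z,\hat\xi)}|\mathcal F(ug_{\omega,b})|^2d\xi\le\Lambda^{-\kappa}\Big(c_k\,r(z,\omega)^{-\kappa}\int_{\omega\cdot x=b}u^2+o(1)\Big).\tag{10}$$

Write $x=(b+t)\omega+x'$ and $\xi=\sigma\omega+\xi'$ with $x',\xi'\perp\omega$. Let $U(t,\xi')$ be the Fourier transform of $u$ in $x'$. It vanishes for $t\ge2R$, and all its $t$-derivatives decay faster than any power of $|\xi'|$, uniformly in $z,\omega,b$. We have

$$e^{i\sigma b}\mathcal F(ug_{\omega,b})(\xi)=\int_0^\infty t^kU(t,\xi')e^{-i\sigma t}dt.$$

For every $M$, integration by parts shows that this is $O\big((1+|\sigma|)^{-k-1}(1+|\xi'|)^{-M}\big)$, and that for $|\sigma|\ge1$ it equals

$$k!\,(i\sigma)^{-k-1}U(0,\xi')+O\big(|\sigma|^{-k-2}(1+|\xi'|)^{-M}\big).\tag{11}$$

With $M$ large, the region $|\xi'|>\sqrt\Lambda$ contributes $o(\Lambda^{-\kappa})$ to the left side of (10). In the rest of the domain, $\hat\xi=\pm\omega+o(1)$, and so $|\sigma|\ge(1-o(1))\Lambda r(z,\omega)$. We integrate the squared modulus of (11) over these $\sigma$ and apply Plancherel's theorem in $\xi'$. This proves (10).

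Integrating (10) in $z$ and using the choice of $\psi$ and (9), we obtain

$$\sup_{\omega,b}\,\langle(I-X)\chi g_{\omega,b},\chi g_{\omega,b}\rangle\le\big((1+\eta)c_k+o(1)\big)\Lambda^{-\kappa}.$$

Now apply Proposition 1(i), substitute the value of $\Lambda$, and let $\eta\to0$. □

To pass to arbitrary densities, we follow the usual scheme of spectral asymptotics and prove an estimate that is uniform in $w$. Write $D_n(w):=d_n(P_k;L^2_w)^2$.

**Lemma 3.** *(i) If densities satisfy $w\le w_1+w_2$, then $D_{n_1+n_2}(w)\le D_{n_1}(w_1)+D_{n_2}(w_2)$.*

*(ii) There is $C=C(d,k,R)$ such that $D_n(w)\le C\|w\|_1n^{-\kappa/d}$ for every density $w$ and every $n\ge1$.*

**Proof.** (i) By Jensen's inequality, $(f_1,f_2)\mapsto(w_1f_1+w_2f_2)/(w_1+w_2)$ is a linear contraction from $L^2_{w_1}\oplus L^2_{w_2}$ to $L^2_w$. It maps $(g,g)$ to $g$. Apply it to the direct sum of two approximating subspaces.

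(ii) Multiply the polynomial from (b) by the affine functions $x_i-jR/\ell$, where $1\le i\le d$ and $|j|\le\ell$. The product $Q$ has degree $O(\ell)$. Call the components of $\{Q\ne0\}$ that meet $B_R$ *cells*. They cover $B_R$ up to a null set. There are $O(\ell^d)$ cells, each of mass $O(\ell^{-d}\|w\|_1)$ and diameter $O(1/\ell)$. Applying (c) to the restriction of $Q$ to a hyperplane shows that each hyperplane meets $O(\ell^{d-1})$ cells.

The functions that are polynomials of degree at most $k$ on each cell form a space of dimension $O(\ell^d)$. The unit $g_{\omega,b}$ is such a polynomial on every cell that misses the hyperplane $\omega\cdot x=b$. On the other cells it is $O(\ell^{-k})$, and we replace it by zero. The squared error is $O(\ell^{-2k-1}\|w\|_1)$. Choosing $\ell$ of order $n^{1/d}$ proves the claim, with small $n$ absorbed in the constant. □

**Proof of Theorem 4.** For a smooth density, Lemmas 1 and 2 give $\rho_n^2\sim L(w)n^{-\kappa/d}$ with $L(w)>0$. So $\{\rho_n\}$ is doubling. As $w$ is bounded, the map $(\omega,b)\mapsto g_{\omega,b}$ is Hölder continuous with exponent $1/2$. Theorem 3 now gives the statement.

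Comparing with Lemma 3(ii), we get

$$J(w)\le C\|w\|_1^{d/\kappa}\tag{12}$$

for smooth densities. Let $w$ be an arbitrary nonzero density. Approximating $\sqrt w$ in $L^2(B_R)$, we find smooth densities $w_j$ converging to $w$ in $L^1$ and almost everywhere. Fubini's theorem and Fatou's lemma extend (12) to $w$. Thus $J(w)$ is finite, and it is clearly positive.

Since $|w^\theta-w_j^\theta|\le|w-w_j|^\theta$, Minkowski's inequality and (12) give

$$|J(w)^{1/q}-J(w_j)^{1/q}|\le J(|w-w_j|)^{1/q}\to0.$$

Hence $L(w_j)\to L(w)$.

Fix $\eta\in(0,1)$. We apply Lemma 3 to $w\le w_j+|w-w_j|$ and to $w_j\le w+|w-w_j|$, with $n_2=\lceil\eta n\rceil$. This yields

$$\limsup_n n^{\kappa/d}D_n(w)\le(1-\eta)^{-\kappa/d}L(w_j)+C\eta^{-\kappa/d}\|w-w_j\|_1,$$

$$\liminf_n n^{\kappa/d}D_n(w)\ge(1+\eta)^{-\kappa/d}L(w_j)-C\eta^{-\kappa/d}\|w-w_j\|_1.$$

Let $j\to\infty$ and then $\eta\to0$. □

## 6. Comparisons of worst-case errors

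Gnecco et al. (2010) gave lower bounds on $\Delta_n$ and showed that they are positive for certain dictionaries and finite ranges of $n$. The results above determine the asymptotic value of $\Delta_n$.

**Corollary 2.** *(i) Under the assumptions of Theorem 3,*

$$\Delta_n(G)=\Big(1+O\big(\sqrt{\ln n/n}\big)\Big)\rho_n(G).$$

*(ii) Under the assumptions of Theorem 4,*

$$\Delta_n(P_k)\sim\sqrt{L(w)}\;n^{-(2k+1)/(2d)}.$$

**Proof.** In both cases $\{d_n\}$ is doubling. Proposition 2 with $l=\lceil n/2\rceil$ and Proposition 1(ii) give $\delta_n=O(d_n/\sqrt n)$. Apply Theorems 3 and 4. □

For every probability measure, $(n+1-l)\lambda_{n+1}\le\tau_l(\mu)\le d_l^2$. So in these cases the bound (1) is $O(d_n/\sqrt n)$, however $\mu_Y$ is chosen.

## 7. Examples

We evaluate the constant in two cases and then show that Theorem 3 needs a covering hypothesis.

### 7.1. Example 1

Let $d=2$ and $k=0$, and let $w$ be the indicator function of a convex body $\Omega$. Then $A_w$ is the chord length and $q=3$. By Crofton's formula, the integral of the cubed chord length over unoriented lines equals $3|\Omega|^2$ (Santaló, 1976). Hence $J(w)=6|\Omega|^2$ and

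$$d_n(P_0;L^2(\Omega))^2\sim\frac{\sqrt3\,|\Omega|}{2\pi^2\sqrt n}.$$

To first order, the best linear error for Heaviside perceptrons on a convex planar domain depends only on its area.

### 7.2. Example 2

Let $w$ be the uniform probability density on the unit ball of $\mathbb R^d$, and let $v_d$ be the volume of this ball. Then $A_w=v_d^{-\theta}v_{d-1}(1-b^2)^{(d-1)/2}$, and

$$L(w)=\frac{c_k}{(2\pi)^\kappa}\,\frac{v_{d-1}}{v_d}\Big(v_dv_{d-1}\int_{-1}^1(1-b^2)^{q(d-1)/2}db\Big)^{\kappa/d}.$$

For fixed $k$, Stirling's formula gives $L(w)\sim c_k\sqrt{d/(2\pi)}\,(e/d)^{2k+1}$ as $d\to\infty$. So the asymptotic constant depends polynomially on the number of variables.

### 7.3. Example 3

Let $G=\{g\in\ell_2\mid\sum_jjg_j^2\le1\}$. This compact ellipsoid has $d_n(G)^2=1/(n+1)$, so its widths are doubling. The diagonal operator $X$ with entries $(1-j/(2n+1))_+$ has trace $n$. Proposition 1(i) gives $\rho_n(G)^2\le1/(2n+1)$, and hence $\liminf d_n/\rho_n\ge\sqrt2$. Thus compactness cannot replace the covering hypothesis in Theorem 3.

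## 8. Discussion

For Hölder-parameterized dictionaries with doubling widths, singular numbers give the leading term of the best linear error and of the advantage of variable-basis approximation. For finite dictionaries, $O(1+\eta^{-1}\ln N)$ extra dimensions suffice to attain the spectral bound within a factor $1+\eta$, and Theorem 2 shows that this order cannot be reduced in general.

For perceptrons with a smooth input density, the proof also identifies how the parameters should be weighted. The best asymptotic lower bound is approached by densities close to $A_w^q/J(w)$, which favor hyperplanes with large weighted sections of the domain.

All the arguments use the Hilbert norm. For units whose widths decay faster than every power, such as Gaussians with fixed scale, Theorem 1 applies but Theorem 3 does not. We do not know whether the remainder $\sqrt{\ln n/n}$ in Theorem 3 is optimal.
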